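# Handoffs Versus Sum Capacity in Access Point Selection with Arrivals and Departures: An Exact Worst-Case Staircase for Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint access point (AP) selection and power allocation is usually studied for a fixed set of users. When users arrive and leave, keeping the association efficient costs handoffs. In this work we determine how much uplink sum capacity must be given up under a handoff budget. The network has $W$ APs on disjoint sets of $L$ channels, and at most $nW$ users with arbitrary frequency-selective gains and peak SNR $S\ge L$. Handoffs are amortized over arrivals and departures. Policies may be centralized and computationally unbounded.

Let $V_1=0$ and $V_{j+1}=V_j+e^{-1-V_j}$. We prove that with $n^\alpha$ handoffs per event, where $1/\alpha$ is not an integer, the least worst-case loss per channel tends to exactly $V_{\lceil 1/\alpha\rceil}$ nats as $W,n\to\infty$ with $L\log(nWS)=n^{o(1)}$. The tradeoff is thus a staircase, with steps at about $0$, $0.53$, $0.90$, $1.18,\ldots$ bits. A deterministic algorithm attains it, and no randomized policy does better. For fixed $L$, with $W$ and $S$ polynomial in $n$, we also find the order of the loss down to one handoff per event. Finally, if holding times are exponential with comparable means, logarithmically many expected handoffs per event achieve any fixed positive loss.

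## I. Introduction

### A. Motivation and Related Work

Hong, Garcia and Barrera [1] considered an uplink in which every user selects one AP and water-fills over the channels of that AP. They proved that the resulting game has a pure equilibrium, and proposed the JASPA algorithm to reach one (see also [2], [3]). They introduced a connection cost to discourage switching, and observed in simulations that it speeds up convergence but lowers throughput. They left arrivals and departures of users for future work.

These two issues are closely linked. With a fixed population, handoffs are paid for once. With a changing population they are paid for indefinitely, and one arrival can change the best AP of every other user. Rerunning an association algorithm after each event, as in [4], puts no limit on this cost. We therefore ask: *with $h$ handoffs per event, how close to the optimal sum capacity can any policy stay?*

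Several lines of work are related. Without departures or handoffs, greedy base station allocation attains half of the optimum in a water-filling model [5]. Such a guarantee allows a loss that grows with the logarithm of the SNR.

With one channel per AP, sum capacity is equivalent to Nash social welfare, with the APs as agents and the users as goods. The online version of that problem, with irrevocable decisions, is studied in [6], [7]. Our lower bound starts from a nested instance with growing values, of the kind used in [7].

Reassignment budgets have been studied for load balancing [8], [9] and for submodular maximization [10]. The idea of replaying a hard instance recursively to exhaust the budget appears in [9]. The closest work in method is that of Feng and Niazadeh [11]. They find the exact competitive ratio of multi-stage fractional matching by solving a different convex program at each stage. We use that principle with a different objective and a new family of programs. None of these works determines the capacity loss under a handoff budget.

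### B. Contributions and Organization of This Work

Let $n$ be the maximum population divided by the number of APs. Our main result, Theorem 3, gives the least worst-case loss per channel under an amortized budget of $n^\alpha$ handoffs per event. It holds in the large-network limit stated in the abstract, and its first values are as follows.

| $\alpha$ | $>1$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $(\frac15,\frac14)$ |
|---|---|---|---|---|---|
| loss (nats) | 0 | $1/e$ | 0.623 | 0.820 | 0.982 |
| loss (bits) | 0 | 0.531 | 0.898 | 1.183 | 1.417 |

In this limit, $n^{0.99}$ handoffs per event are worth no more than $n^{0.51}$. The result follows from explicit bounds for finite networks. The upper bound holds for arbitrary frequency-selective gains, and the lower bound already holds for flat gains.

Section II presents the model. Section III proves the lower bound. Section IV gives the algorithm and proves that it is asymptotically optimal. Section V treats small budgets and random departures, and Section VI concludes.

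## II. Problem Statement and System Model

### A. Considered Network and Some Assumptions

**A-1)** There are $W$ APs. They operate on disjoint sets of $L$ channels, and $K=WL$.

**A-2)** A user is attached to one AP at a time, and may divide its power among the channels of that AP.

**A-3)** The network starts empty. An *event* is the arrival or departure of one user. At most $N$ users are present at once, and $n=N/W\ge1$. A user's gains are revealed on arrival and stay fixed. Future events are unknown.

**A-4)** Power changes and first attachments are free. Moving a user to another AP is one *handoff*.

### B. System Model and the Handoff–Capacity Tradeoff

All logarithms are natural. Let $g_i(k)\in[0,S]$ be the SNR of user $i$ on channel $k$ when it spends its whole power budget there. Throughout, we assume $S\ge L$ and write
$$\Gamma=1+\log(1+NS).$$

A *power split* $p_i$ is a probability vector on the $K$ channels. The splits of a set of users produce the *load* $x_k=\sum_i g_i(k)p_i(k)$. The sum capacity of an association $\mathbf a$ is
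$$T(\mathbf a)=\max_p\sum_{k=1}^K\log(1+x_k),$$
where each $p_i$ is supported on the channels of AP $\mathbf a(i)$. Note that $0\le T(\mathbf a)\le K\Gamma$. For a set $U$ of users, let $T^*(U)=\max_{\mathbf a}T(\mathbf a)$.

This is the throughput benchmark of [1]. Up to a constant, $T(\mathbf a)$ is the equilibrium potential of that paper, so selfish water-filling finds the maximizing powers. It is achieved by successive decoding, or by orthogonal sharing of each channel [12]. Our results concern $T(\mathbf a)$, not the sum of the rates obtained by treating interference as noise.

A *policy*, possibly randomized, chooses an association $\mathbf a_t$ of the present users $U_t$ after each event $t$.

**Definition 1.** *A policy has budget $h$ and loss $\lambda$ if, for every fixed event sequence and every $t$,*
$$\mathbb E[\text{handoffs up to }t]\le ht,\qquad \mathbb E[T^*(U_t)-T(\mathbf a_t)]\le\lambda K .$$
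*We write $\Lambda(h)$ for the infimum of the losses of policies with budget $h$.*

We will use two elementary facts.

**Lemma 1.** *(i) An event followed by no handoff increases $T^*(U)-T(\mathbf a)$ by at most $L\Gamma$.*

*(ii) Any power splits of a set $Q$ of users can be replaced by splits with the same load, no new nonzero entries, and at most $|Q|+K$ nonzero entries in total.*

*Proof.* Adding a user raises the capacity of an association by an amount in $[0,L\log(1+S)]$. The same is therefore true of $T^*$, which gives (i). For (ii), take a vertex of the polytope of nonnegative $p$, supported on the given entries, that satisfy the $|Q|$ power equations and the $K$ load equations. ∎

## III. Properties of the Tradeoff

In this section we show that a limited budget forces a loss. Define $V_1=0$ and, for $j\ge2$,
$$\eta_j=e^{-1-V_{j-1}},\qquad V_j=V_{j-1}+\eta_j .\tag{1}$$
The increment $e^{V_j}-e^{V_{j-1}}=(e^{\eta_j}-1)/(e\eta_j)$ lies in $[1/e,1]$. It follows that $\eta_j\to0$, so the increment tends to $1/e$. Hence
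$$\log R-1\le V_R\le\log R,\qquad V_R=\log R-1+o(1).\tag{2}$$

**Theorem 1.** *Let $R\ge2$ be an integer, $0<\epsilon\le1$ and $h\ge1$. If*
$$W\ge 4R/\epsilon\quad\text{and}\quad n\ge(81R^3/\epsilon^2)^R\,h^{R-1},$$
*then $\Lambda(h)\ge V_R-\epsilon$.*

*Proof.* We use $R$ nested batches of users. Later batches are smaller and stronger, and they change too often for the earlier ones to follow.

*The event sequence.* Put
$$B=\lceil 8R/\epsilon\rceil,\qquad \rho=\lceil 8hR^2/\epsilon\rceil,$$
$$m_j=WB^R\rho^{j-1},\qquad \gamma_j=(B\rho)^{1-j},\qquad G_j=m_j\gamma_j=WB^{R-j+1}.$$
Let $w_R=W$. For $j=R,\dots,2$, let $d_j=\lfloor\eta_jw_j\rfloor$ and $w_{j-1}=w_j-d_j$. Let $d_1=w_1$.

A *run of level $j$* on a set $A_j$ of $w_j$ APs has three steps.

1. A batch of $m_j$ users arrives. They have gain $L\gamma_j\le S$ on all channels of $A_j$, and gain zero elsewhere.
2. If $j=1$, this moment is a *checkpoint*. Otherwise, $\rho$ runs of level $j-1$ follow. Each uses a fresh uniformly random subset $A_{j-1}\subseteq A_j$ of size $w_{j-1}$.
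3. The batch departs.

The sequence is one run of level $R$ on all APs. It has $2Rm_R$ events. At most $2m_R$ users are present at once, and $2m_R\le N$ because $B\le9R/\epsilon$ and $\rho\le9hR^2/\epsilon$. The sequence is independent of the policy, so Definition 1 may be averaged over it.

*Where the batches are attached.* Consider a policy with budget $h$ and loss $\lambda$, and choose a checkpoint uniformly at random. Let $A_R\supseteq\dots\supseteq A_1$ be the sets of the runs that contain it. Put $A_0=\emptyset$ and $D_j=A_j\setminus A_{j-1}$. The sets $D_j$ partition the APs, and $|D_j|=d_j$. Let $f_j$ be the fraction of the current batch $j$ that is attached to $D_j$ at the checkpoint.

Let $j\ge2$. When the current run of level $j-1$ begins, $A_{j-1}$ is a fresh random subset of $A_j$. The expected fraction of batch $j$ on $D_j$ is then at most $d_j/w_j$. There are $\rho^{R-j+1}$ disjoint runs of level $j-1$, and the current one is uniform among them. Its expected number of handoffs is therefore at most
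$$2hRm_R/\rho^{R-j+1}=2hRm_j/\rho .$$
Consequently
$$\mathbb E f_j\le d_j/w_j+2hR/\rho .\tag{3}$$
This also holds for $j=1$, since $d_1=w_1$.

*The loss.* Gains are flat within each AP. An AP therefore has capacity $L\log(1+z)$, where $z$ sums $\gamma_j$ over its users with nonzero gain. Batches below level $j$ contribute nothing on $D_j$. Hence the sum of $1+z$ over $D_j$ is at most
$$f_jG_j+W+\sum_{j'>j}G_{j'}\le G_j(f_j+2/B).$$
Put $\delta=2hR/\rho+2/B\le\epsilon/(2R)$, and omit terms with $d_j=0$ in what follows. Jensen's inequality and (3) give
$$\frac{\mathbb E T(\mathbf a)}L\le\sum_j d_j\log\Big[\frac{G_j}{d_j}\Big(\frac{d_j}{w_j}+\delta\Big)\Big]\le\sum_jd_j\log\frac{G_j}{w_j}+RW\delta .$$

On the other hand, batch $j$ could be spread evenly over $D_j$. Every AP of $D_j$ would then have at least $(1-1/B)m_j/d_j$ of its users, so
$$\frac{T^*}L\ge\sum_jd_j\log\frac{G_j}{d_j}-\frac{2W}B .$$
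Subtracting,
$$\lambda\ge\frac1W\sum_jd_j\log\frac{w_j}{d_j}-\frac{3\epsilon}4 .\tag{4}$$

For $j\ge2$ we have $d_j\le\eta_jw_j$, so $d_j\log(w_j/d_j)\ge d_j(1+V_{j-1})$. Therefore
$$d_j\log\frac{w_j}{d_j}+w_{j-1}V_{j-1}\ge w_jV_{j-1}+d_j\ge w_jV_j-1 .$$
Telescoping shows that the sum in (4) is at least $WV_R-R$. Since $R/W\le\epsilon/4$, the theorem follows. ∎

## IV. The Layered Association Algorithm and Its Optimality

We first examine two simple policies. Their failures motivate our algorithm.

### A. Tracking an Equilibrium

Suppose that an equilibrium of the game of [1] is restored after every event. Take $W=2$, $L=1$, and $N-1$ weak users with gain $1/N$ at both APs. Strong users arrive and leave one at a time. Each has gain $1$ at one AP and $0$ at the other, with the two APs alternating. While a strong user is present, every equilibrium puts all weak users at the other AP. This costs at least $(N-1)/2$ handoffs per event in the long run.

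Suppose instead that users switch only for a rate gain of at least a fixed $c>0$. Take $L=1$, $W$ even, and $N$ users with gain $g=\min\{c,1\}/2$ everywhere. Nobody ever switches. If the users of the less populated half of the APs leave, the loss per channel is at least
$$\log(1+\lfloor n/2\rfloor g)-\tfrac12\log(1+2ng)=(\tfrac12-o(1))\log n .$$

Weak users should thus ignore individual strong users, but still respond to large changes in their own population. We achieve this by arranging users in layers that are updated on different time scales.

### B. Capped Water-Filling

A slow layer must be placed without knowing what the faster layers will contain. We use the following rule.

For a set $Q$ of users, let $\mathcal X(Q)$ be the set of loads they can produce with arbitrary power splits over all $K$ channels. It is compact and convex. For $j\ge2$, put
$$\tau_j=e^{\eta_j-1}=\eta_je^{V_j}\in(1/e,1).$$
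Given a background vector $b\ge\mathbf 1$, *capped water-filling of order $j$* is the concave program
$$\max_{x\in\mathcal X(Q)}\ \sum_k\int_0^{x_k}\min\Big\{\frac1{b_k+s},\frac{\tau_j}{s}\Big\}\,ds .\tag{5}$$
Without the second term in the minimum, this would be ordinary multiuser water-filling. That term discounts channels on which the layer already supplies more than a fraction $\tau_j$ of the total level.

At a solution $x$, the gradient is $q_k=\min\{1/(b_k+x_k),\tau_j/x_k\}$, with $\tau_j/0=\infty$. Optimality means that
$$\langle q,y-x\rangle\le0\quad\text{for all }y\in\mathcal X(Q).\tag{6}$$

For positive vectors $u$ and $b$, define the potential
$$\Delta_j(u,b)=\sum_k\max\Big\{\log\frac{u_k}{b_k},\,V_j\Big\}.$$
It charges each channel the larger of its current loss and the loss $V_j$ that $j$ further layers may cause. The next lemma is the key step.

**Lemma 2.** *Let $x$ solve (5). For every positive vector $u$ and every $y\in\mathcal X(Q)$,*
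$$\Delta_{j-1}(u+y,b+x)\le\Delta_j(u,b).$$

*Proof.* Fix a channel $k$, and put
$$\sigma=\frac{x_k}{b_k+x_k},\qquad z=\frac{u_k}{b_k},\qquad s=\frac{y_k}{b_k+x_k},$$
$$\omega=\min\{1,\tau_j/\sigma\},\qquad Z=e^{V_j}.$$
Then $(u_k+y_k)/(b_k+x_k)=(1-\sigma)z+s$ and $\omega(s-\sigma)=q_k(y_k-x_k)$. By (6), it suffices to prove
$$\max\{\log((1-\sigma)z+s),V_{j-1}\}\le\max\{\log z,V_j\}+\frac{\omega(s-\sigma)}Z .\tag{7}$$

Since $\omega\sigma/Z\le\tau_j/Z=\eta_j$, the right side is at least $V_{j-1}$. It remains to bound the logarithm on the left.

The function $\log((1-\sigma)z+s)-\max\{\log z,V_j\}$ is nondecreasing for $z\le Z$ and nonincreasing for $z\ge Z$. We may therefore take $z=Z$. The inequality $\log v\le\omega v-1-\log\omega$ gives
$$\log((1-\sigma)Z+s)\le V_j+\omega(1-\sigma+s/Z)-1-\log\omega .$$
So (7) follows from
$$\omega(1-\sigma)+\omega\sigma/Z\le1+\log\omega .\tag{8}$$

If $\sigma\le\tau_j$, then $\omega=1$, and (8) holds because $Z\ge1$. If $\sigma>\tau_j$, then $\omega\sigma/Z=\eta_j$ and $1+\log\omega=\eta_j-\log\sigma$. In this case (8) holds because $\omega(1-\sigma)\le1-\sigma\le-\log\sigma$. ∎

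A slow layer must also survive departures, so it should not rely heavily on any one user. Call $v_i=\max_kq_kg_i(k)$ the *value* of user $i$. To *peel* $Q$ at threshold $\theta$, solve (5), remove one user of value greater than $\theta$, and repeat until there is none.

**Lemma 3.** *Peeling a set of at most $N$ users removes at most $K\Gamma/\theta$ of them. At the final solution $x$, every remaining user satisfies $g_i(k)\le e\theta(b_k+x_k)$ for all $k$.*

*Proof.* By (6), $\langle q,x\rangle=\sum_{i\in Q}v_i$. Hence $\langle q,y-x\rangle\le-v_i$ for all $y\in\mathcal X(Q\setminus\{i\})$. By concavity, removing $i$ lowers the optimum of (5) by at least $v_i$. That optimum lies in $[0,K\Gamma]$, which proves the first claim. The second follows from $q_k\ge\tau_j/(b_k+x_k)$ and $\tau_j>1/e$. ∎

### C. The Layered Association Algorithm

The parameters are the number of layers $R$ and an accuracy $\epsilon$. Let $r=\lceil n^{1/R}\rceil$ and $P_1=\lceil\epsilon W/(2\Gamma)\rceil$. For $2\le j\le R$, let
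$$P_j=P_1\lceil K/P_1\rceil\,r^{j-1},\qquad \theta_j=\frac{\epsilon K}{8eR\Gamma P_j}.$$
Each period divides the next, and $P_j\ge K$ for $j\ge2$.

Layer $j$ stores a set $Q_j$ and a planned load $x^j$. These records stay fixed until the layer is rebuilt, even if some of its users depart. Write $b^j=\mathbf 1+x^j+\dots+x^R$, with $b^{R+1}=\mathbf 1$.

1. **Initialization.** Set $Q_j=\emptyset$ and $x^j=0$ for all $j$.
2. **Process the Event.** At event $t$, attach a newcomer to any AP. If $P_1$ does not divide $t$, go to Step 5. Otherwise let $J$ be the largest index with $P_J\mid t$. The *pool* is the set of present users outside $Q_{J+1}\cup\dots\cup Q_R$.
3. **Rebuild the Slow Layers.** For $j=J,J-1,\dots,2$, do the following.
   - Peel the pool at threshold $\theta_j$, using order $j$ and background $b^{j+1}$.
   - Let $Q_j$ be the remaining users and $x^j$ the final solution. The removed users form the new pool.
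   - Realize $x^j$ as in Lemma 1(ii), so that at most $K$ users split their power. Attach these users anywhere. Attach every other user of $Q_j$ to the AP of its single channel.
4. **Rebuild the Fast Layer.** Let $Q_1$ be the pool. Choose an association of $Q_1$, and power splits respecting it, whose load $x^1$ maximizes $\sum_k\log(b_k^2+x_k^1)$.
5. **Continue.** Wait for the next event and go to Step 2.

*Remark 1.* Rebuilding on geometrically spaced time scales goes back to Bentley and Saxe [13]. Rounding through a vertex is standard in scheduling [14]. The exact constant comes from (5) and Lemma 2.

*Remark 2.* Step 4 is the only nonconvex step, and we make no claim about its running time. The proof below shows that solving it within $\gamma K$ adds $\gamma$ to the loss. For $L=1$ it is a Nash welfare problem, with each background treated as a good that only one AP values. The $1.45$-approximation of [15] then gives $\gamma=\log1.45$.

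### D. Optimality of the Algorithm

**Theorem 2.** *Let $1\le R\le N$ be an integer and $0<\epsilon\le1$. On every event sequence, the algorithm has loss at most $V_R+\epsilon$ with budget*
$$h=140\,R^2L\Gamma^3\epsilon^{-2}\,n^{1/R}.$$

*Proof.* *The plan is nearly optimal.* Consider a time divisible by $P_1$. Every present user belongs to exactly one $Q_j$, and all users of $Q_1$ are present. Each $x^j$ was computed against the current $b^{j+1}$, because rebuilding a layer also rebuilds all faster ones.

Take an optimal association with optimal powers, and let $y^j$ be the load that the users of $Q_j$ produce in it. Give the departed members of $Q_j$ arbitrary splits, and add their load to $y^j$. Then $y^j\in\mathcal X(Q_j)$.

Put $u=\mathbf 1+\sum_{j\ge2}y^j$ and $b=b^2$. Applying Lemma 2 for $j=R,\dots,2$ gives
$$\sum_k\max\{\log(u_k/b_k),0\}=\Delta_1(u,b)\le\Delta_R(\mathbf 1,\mathbf 1)=KV_R .$$
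Since $(u_k+y_k^1)/(b_k+y_k^1)\le\max\{u_k/b_k,1\}$, Step 4 yields
$$T^*\le\sum_k\log(u_k+y^1_k)\le\sum_k\log(b_k+x^1_k)+KV_R .\tag{9}$$

*The plan is nearly realized.* Let $\hat b$ be $b$ minus the planned loads of those users in layers $j\ge2$ that have departed or that split their power. Then $\mathbf 1\le\hat b\le b$, and
$$T(\mathbf a)\ge\sum_k\log(\hat b_k+x_k^1)\ge\sum_k\log(b_k+x_k^1)-\sum_k\log\frac{b_k}{\hat b_k}.\tag{10}$$
Layer $j$ has at most $P_j+K\le2P_j$ such users. By Lemma 3 and $b\ge b^j$, each satisfies $\sum_kg_i(k)p_i(k)/b_k\le e\theta_j$. With $\beta_k=\hat b_k/b_k$, this gives
$$\sum_k(1-\beta_k)\le\sum_{j\ge2}2eP_j\theta_j\le\frac{\epsilon K}{4\Gamma}.$$
We have $\beta_k\ge1/b_k$ and $-\beta_k\log\beta_k\le1-\beta_k$. Also $b_k\le R(1+NS)$ and $R\le N$. Hence
$$-\log\beta_k\le(1-\beta_k)(1+\log b_k)\le2\Gamma(1-\beta_k).$$
So the last sum in (10) is at most $\epsilon K/2$, and (9) gives $T^*-T(\mathbf a)\le K(V_R+\epsilon/2)$.

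At any other time, Lemma 1(i) adds at most $(P_1-1)L\Gamma\le\epsilon K/2$. This proves the bound on the loss.

*Handoffs.* A rebuild with index $J$ moves only users of its pool, and occurs at most $t/P_J$ times in the first $t$ events. If $R=1$, the budget is at most $N/P_1\le2n\Gamma/\epsilon$, as required.

Let $R\ge2$. Rebuilds with $J=R$ cost at most $N/P_R\le r$ per event. For $J<R$, every user in the pool was either peeled off at the last rebuild of layer $J+1$ or has arrived since. By Lemma 3, the pool has at most
$$K\Gamma/\theta_{J+1}+P_{J+1}\le23R\Gamma^2P_{J+1}/\epsilon$$
users. Moreover $P_{J+1}/P_J\le r\lceil K/P_1\rceil\le3rL\Gamma/\epsilon$. The total cost per event is therefore at most
$$r+69R(R-1)rL\Gamma^3/\epsilon^2 .$$
The claim follows from $r\le2n^{1/R}$. ∎

We now obtain the main result.

**Theorem 3.** *Fix $\alpha>0$ such that $1/\alpha$ is not an integer. If $W,n\to\infty$ with $L\Gamma=n^{o(1)}$, then*
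$$\Lambda(n^\alpha)\longrightarrow V_{\lceil1/\alpha\rceil}.$$

*Proof.* Let $R=\lceil1/\alpha\rceil$, so that $\alpha>1/R$ and $\alpha(R-1)<1$. For each fixed $\epsilon$, Theorem 2 eventually gives $\Lambda(n^\alpha)\le V_R+\epsilon$. If $R\ge2$, Theorem 1 eventually gives $\Lambda(n^\alpha)\ge V_R-\epsilon$. If $R=1$, the lower bound is trivial. ∎

## V. Extensions

### A. Small Budgets

Theorem 2 needs a budget of at least polylogarithmic size. Below that range a second source of loss appears: channels may be left idle.

**Theorem 4.** *(i) For every $h>0$, $\Lambda(h)\le6L\Gamma/h+2\log\Gamma+5$.*

*(ii) If $N\ge K$ and $L\le h\le K/6$, then $\Lambda(h)\ge\dfrac{L}{48h}\big(\log(1+S/L)-1\big)$.*

*Proof of (i).* *The policy.* Put $c=3L\Gamma/h$ and $P=\lceil cW/\Gamma\rceil$. For each channel $k$ with $g_i(k)\ge1/N$, user $i$ has the *cell* $(k,\lfloor\log(Ng_i(k))\rfloor)$. There are at most $K\Gamma$ cells.

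A newcomer registers in one of its cells and attaches to the corresponding AP. If it has no cell, it attaches anywhere. Let $\nu(s)$ be the number of users registered in cell $s$. After every event, users re-register one at a time for as long as possible. A user may go from $s$ to another of its cells $s'$ when
$$\nu(s)\ge e^c(\nu(s')+1).$$

Handoffs take place only at times divisible by $P$. At such a time, compute an optimal association, with optimal splits $p^*$ as in Lemma 1(ii). For every channel, call a user with the largest contribution $g_i(k)p_i^*(k)$ a *leader*. The leaders, at most $K$ in number, go to their optimal APs. Every other registered user goes to the AP of its cell.

*Handoffs.* The potential $\sum_s\log(\nu(s)!)$ is nonnegative. It rises by at most $\Gamma$ at an arrival, does not rise at a departure, and falls by at least $c$ at a re-registration. Every handoff concerns an old leader, a new leader, or a user that has re-registered since the previous update. The budget is thus at most $\Gamma/c+2K/P\le h$.

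*Loss.* At a time divisible by $P$, let leaders use $p^*$, and let the other registered users put all their power on the channel of their cell. Let $X_k$ be one plus the resulting load, and let $y$ be the optimal load.

Call a channel *bad* if it has a cell with at least $\Gamma$ users, more than half of them leaders. There are at most $2K/\Gamma$ bad channels, and together they lose at most $2K$.

We bound the sum of $(1+y_k)/X_k$ over the remaining channels in three parts.

- The term $1$ and the pairs $(i,k)$ with $g_i(k)<1/N$ contribute at most $2K$.
- At most $2K\Gamma^2e^c$ users lie in cells with $\nu(s)<2\Gamma e^c$. Every user has a nonzero entry in $p^*$, so these users have at most $2K\Gamma^2e^c+K$ nonzero entries. Each entry contributes at most $1$, because $X_k$ includes the load of the leader.
- Let $i$ lie in a cell $s$ with $\nu(s)\ge2\Gamma e^c$. Every cell $s'$ of $i$ has $\nu(s')\ge e^{-c}\nu(s)/2\ge\Gamma$. If the channel $k$ of $s'$ is not bad, then $X_k\ge\nu(s')g_i(k)/(2e)$. So $i$ contributes at most $4e^{1+c}/\nu(s)$ through such pairs, and all these users contribute at most $4e^{1+c}K\Gamma$.

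The total is at most $AK$, where $A=16\Gamma^2e^c$. By $\log z\le\log A-1+z/A$, these channels lose at most $K\log A$. Between updates, Lemma 1(i) adds at most $cK$. The loss is at most $2c+2\log\Gamma+2+\log16$, which proves (i).

*Proof of (ii).* Put $s=S/L$, and assume $\log(1+s)>1$, since otherwise there is nothing to prove. Let $\ell=1+\lceil4h/L\rceil\le6h/L\le W$. Form $M=\lfloor W/\ell\rfloor\ge W/(2\ell)$ disjoint chains of $\ell$ APs.

A *row* consists of the $\ell$ channels of a chain that have the same index within their APs. Each row has $\ell-1$ permanent users. Its user $j$ has gain $s$ on the row's channels at APs $j$ and $j+1$, and gain zero elsewhere.

Phases of $2M$ events follow. In each phase one user per chain arrives, a checkpoint occurs, and these users leave. Such a user has gain $S$ on all channels of one end AP of its chain, and zero elsewhere. The end alternates between phases. At most $K$ users are present at once.

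Let $K'=M\ell L$. At a checkpoint the optimum is at least $K'\log(1+s)$, and the total load is at most $K's$. Call a row *aligned* if each of its users is attached to the one of its two APs that is farther from the active end. A row that is not aligned has a channel with no load. If $u$ rows are not aligned, Jensen's inequality gives
$$T(\mathbf a)\le(K'-u)\log\Big(1+\frac{K's}{K'-u}\Big)\le(K'-u)\log(1+s)+u .$$
So $T^*-T(\mathbf a)\ge u(\log(1+s)-1)$.

A row aligned at two consecutive checkpoints needs $\ell-1$ handoffs between them. Let $\bar u$ be the supremum of $\mathbb Eu$ over checkpoints. Letting the number of phases grow gives
$$2Mh\ge(\ell-1)(ML-2\bar u).$$
Hence $\bar u\ge ML/4\ge KL/(48h)$, which proves (ii). ∎

Together, our bounds determine the order of the loss over almost the whole range of budgets.

**Corollary 1.** *Fix $L$ and $0<\beta<1$, and let $W,S\in[n^\beta,n^{1/\beta}]$. For large $n$, uniformly in $1\le h\le n^{1-\beta}$,*
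$$\Lambda(h)=\Theta\Big(\frac{\log n}{h}+\log\Big(1+\frac{\log n}{\log 2h}\Big)\Big).$$

*Proof.* Put $\xi=\log n/\log2h\ge1$, and note that $\Gamma=\Theta(\log n)$.

If $h\le\log^{12}n$, then $\log(1+\xi)=\Theta(\log\log n)$, and Theorem 4(i) gives the upper bound. Otherwise, use Theorem 2 with $\epsilon=1$ and $R=\lceil2\log n/\log h\rceil$. Its budget is $O(\sqrt h\log^5n)\le h$, and its loss is at most $\log R+1$ by (2).

For the lower bound, Theorem 1 with $R=2$ and $\epsilon=1/10$ gives $\Lambda(h)\ge1/4$. Next take $\epsilon=1$ and $R=\lfloor\log n/\log(81h\log^3n)\rfloor$, for which $R+1=\Omega(\sqrt\xi)$. Theorem 1 and (2) give $\Lambda(h)\ge\frac12\log\xi-O(1)$, a bound that is trivial if $R<2$. Hence $\Lambda(h)=\Omega(\log(1+\xi))$.

The term $(\log n)/h$ matters only when $h\le\log n$. There it follows from Theorem 4(ii) with budget $\max\{h,L\}$. ∎

### B. Random Departures

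In Theorem 1, strong users leave much sooner than weak ones. When all users leave at comparable rates, the staircase disappears. It is then enough to use the connection cost of [1], scaled to the population and applied to joint moves.

**Theorem 5.** *Let arrivals and gains be arbitrary. Suppose that, given the past and given that the next event is a departure, each present user leaves with probability at most $\kappa/|U|$, where $\kappa\ge1$. For every $\epsilon>0$, some policy keeps $T^*(U_t)-T(\mathbf a_t)\le\epsilon K$ at all times, with at most $18\kappa\Gamma t/\epsilon$ expected handoffs in the first $t$ events.*

The hypothesis holds for independent exponential holding times whose means differ by a factor of at most $\kappa$.

*Proof.* Divide time into phases. A phase that starts with $M$ users lasts $D=\lfloor M/2\rfloor+1$ events. During it, fewer than $3D$ users are present, and at least $D/2$ are present just before any departure.

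After each event, attach a newcomer anywhere. Then choose the association that maximizes $T(\mathbf a)$ minus $c$ times the number of users moved, where $c=\epsilon K/(3D)$. Comparison with an optimal association shows that $T^*-T(\mathbf a)\le3Dc=\epsilon K$.

Fix optimal powers for the current association, and let $x_{ik}$ be the load of user $i$ on channel $k$. By concavity,
$$\sum_i\sum_k\log\frac{1+x_k}{1+x_k-x_{ik}}\le\sum_k\log(1+x_k)\le K\Gamma .$$
The inner sum on the left bounds the capacity lost when $i$ leaves. A departure therefore lowers $T(\mathbf a)$ by at most $2\kappa K\Gamma/D$ in conditional expectation.

Arrivals do not lower $T(\mathbf a)$, and reassociations raise it by at least $c$ per handoff. Since $T(\mathbf a)\in[0,K\Gamma]$, the expected number of handoffs in a phase, given its start, is at most
$$(K\Gamma+2\kappa K\Gamma)/c\le9\kappa\Gamma D/\epsilon .$$
A phase that starts after $t_0$ events has $M\le t_0$. The phases that meet the first $t$ events therefore have total length at most $2t$, which completes the proof. ∎

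## VI. Conclusion

We studied joint AP selection and power allocation with arrivals and departures. In the large-network limit of Theorem 3, the least worst-case loss of sum capacity under a polynomial handoff budget is the staircase generated by $V\mapsto V+e^{-1-V}$. Layered capped water-filling attains it. We also bounded the loss for small budgets, and showed that comparable departure rates remove the staircase.

Three questions remain open. We have not determined the loss at the jumps $\alpha=1/R$. Our budgets are amortized, and a hard limit on the handoffs at each event may cost more. Our policies are centralized, and it is not known whether the same loss can be reached from interference feedback alone.
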